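# Optimal Complexity of Every Formulation of Decentralized Optimization with Affine Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal methods for decentralized optimization with affine constraints have been found one formulation at a time, each with its own algorithm and hard instance. Yarmoshik et al. (2026) asked whether rewriting a problem can lower its complexity. We answer this question for all formulations built from smooth convex functions, matrices and gossip, on problem classes defined by conditioning. To a family of well-posed problems we attach a small matrix of solution sensitivities. A linear program turns it into one scalar weight per block of variables, and the weights give a budget for each oracle. One algorithm meets all the budgets simultaneously. Our main result is the converse: if a change of weights cannot improve the budgets, then no algorithm improves any of them by more than a constant factor on problems of the same form and comparable conditioning. The lower bounds allow randomization and arbitrary messages.

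## 1 Introduction

We study problems that the $n$ nodes of a connected graph $\mathcal G$ assemble from $k$ oracles. In Lagrangian form they read

$$
\min_x\max_\lambda\ \mathcal L(z)=\sum_{i=1}^n\Phi(z_{\cdot,i})+\sum_{j=1}^k\ell_j(z)-\langle h,z\rangle,\qquad z=(x,\lambda). \tag{F}
$$

The vector $z$ is divided into blocks $z_p$ called *ports*. Each port is primal or dual and belongs to exactly one oracle. Node $i$ holds a part $z_{p,i}$ of every port. The function $\Phi$ is a public convex–concave quadratic form on the product of a primal subspace and a dual subspace. It describes how the oracles are connected; for example, its domain can force two ports to carry the same variable. There are three types of oracles.

**Gradient Oracles.** There is one primal port $p$, and $\ell_j=\sum_i f_{j,i}(z_{p,i})$. The private functions $f_{j,i}$ are convex and $\beta_j$-smooth.

**Matrix Oracles.** There are a primal port $p$ and a dual port $p'$, and $\ell_j=\sum_i\langle z_{p',i},B_{j,i}z_{p,i}\rangle$. The private matrices satisfy $\|B_{j,i}\|\le\beta_j$.

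**Network Oracles.** There are an *outer* port $p$ and an *inner* port $p'$, one primal and one dual, and $\ell_j=\sum_i\langle z_{p',i},O_{j,i}z_{p,i}\rangle$. The inner port does not occur in $\Phi$ and is restricted to $\sum_i z_{p',i}=0$. A dual inner port expresses consensus, and a primal one expresses a coupled constraint. The private *frames* satisfy $\|O_{j,i}-I\|\le1/2$, so each node may use its own coordinates. Usually $O_{j,i}=I$. We put $\beta_j=1$.

A *formulation* consists of $\Phi$ and the list of oracles. An *instance* also specifies the private data and $h$.

**Mixed Affine Constraints.** Yarmoshik et al. (2026) consider

$$
\min\sum_i f_i(x_i,\tilde x)\quad\text{s.t.}\quad\sum_i(A_ix_i-b_i)=0,\quad C_ix_i=c_i,\quad\widetilde C_i\tilde x=\tilde c_i. \tag{P}
$$

This is (F) with $k=6$. With inner ports $\xi$ and $\pi$, node $i$ contributes

$$
f_i(x_i,\tilde x_i)+\langle\lambda_i,A_ix_i-b_i+\xi_i\rangle+\langle\nu_i,C_ix_i-c_i\rangle+\langle\tilde\nu_i,\widetilde C_i\tilde x_i-\tilde c_i\rangle+\langle\pi_i,\tilde x_i\rangle .
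$$

Their stated goal is a theory for comparing reformulations, and they close by asking whether a different form of a problem can have lower complexity. The possible rewritings include slack variables, augmented Lagrangians, dualization and nested polynomial preconditioners. We show that, for classes defined by conditioning, it suffices to multiply the ports by scalars and call each oracle at its own rate.

### Related Work

**Particular formulations.** Optimal methods are known for consensus (Scaman et al., 2017; Kovalev et al., 2020), one affine constraint block (Salim et al., 2022), coupled constraints (Yarmoshik et al., 2024) and (P). Obzherin et al. (2026) let the shared variable enter the coupled constraint and identify an angle that separate preconditioning cannot remove. Each of these papers treats a fixed formulation, with lower bounds for linear-span methods.

**Complexity separation.** Sliding originates with Lan (2016) and Lan & Ouyang (2022). The closest work is Kovalev & Borodich (2024), which settles the three-oracle bilinear saddle-point problem. Their constants $\delta_x,\delta_y$ play the role of our inverse squared weights, and their general sliding method loses a factor $6^k$. Nguyen et al. (2026) obtain separate counts for multiblock strongly convex–concave problems. Our algorithm combines sliding, Nesterov acceleration, the correction step of Tseng (2000), and restarts under an error bound, as in Applegate et al. (2023).

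**Lower bounds.** Splitting a chain between two groups of nodes is due to Arjevani & Shamir (2015) and Scaman et al. (2017). Dereziński et al. (2026) prove sharp randomized bounds for a single linear system. Relating complexity to sensitivity goes back to Renegar (1995). In robust control, the failure of all diagonal scalings yields a destabilizing perturbation (Khammash & Pearson, 1991). We use a similar alternative to construct problems that stay well conditioned but are hard to solve.

### Our Contributions

- We prove lower bounds for every oracle of every formulation (F), including communication (Theorem 4.1). This is the main result. The hard instances are generated from the given problems.
- We give one algorithm that attains all the budgets together (Theorem 3.1).
- We recover the smooth strongly convex bounds for (P) and sharpen their dependence on the constraints (Section 5).

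**Notation.** The ports of a matrix or network oracle are *mates*, written $p,p'$. A gradient port is its own mate. The projector $\Pi$ averages over nodes, and $\Pi^\perp=I-\Pi$. Bold matrices are block diagonal over nodes. The subscript $\min+$ denotes the least positive singular value or eigenvalue, and $\kappa_W$ is the condition number of the gossip matrix. Let $D_{\mathcal G}$ be the largest distance between two sets of $\lceil n/3\rceil$ nodes. For Laplacians of paths, rings, square grids and bounded-degree expanders, $D_{\mathcal G}=\Omega(\sqrt{\kappa_W})$.

| Oracle | Budget $N_j(w)$ | Upper bound | Lower bound |
|---|---|---|---|
| Gradient | $\sqrt{\beta_j}\,w_p$ | $N_j$ calls | $N_j$ calls |
| Matrix | $\beta_jw_pw_{p'}$ | $N_j$ products | $N_j$ products |
| Network | $w_pw_{p'}$ | $\sqrt{\kappa_W}N_j$ rounds | $D_{\mathcal G}N_j$ rounds |

*Table 1. Complexity for efficient weights $w$ (Definition 2.2). The factor $\log(1/\varepsilon)$ and the constants of Theorem 4.1 are not shown.*

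**Paper Organization.** Section 2 defines sensitivities and weights. Sections 3 and 4 state the upper and lower bounds, and Section 5 applies them. Proofs are in the appendices.

## 2 Sensitivity and Rescaling

### 2.1 Weights and Budgets

**Definition 2.1.** An instance is *regular* if $\mathcal L-\langle r,\cdot\rangle$ has a unique saddle point $z(r)$ for every $r$, and $z(\cdot)$ is Lipschitz. Its *sensitivity* $\Gamma_{pq}$ is the Lipschitz constant of $z_p(r)$ in $r_q$, uniformly over the other blocks of $r$. For a family of instances, take the entrywise supremum.

A perturbation at a primal port adds a linear term to the objective. At a dual port it shifts a right-hand side. The matrix $\Gamma$ has at most $2k$ rows and does not depend on the graph.

**Definition 2.2.** Positive weights $w=(w_p)$ are *admissible* if $\Gamma_{pq}\le w_pw_q$ for all $p,q$ and all budgets $N_j(w)$ in Table 1 are at least 1. Admissible weights are *efficient* if no admissible $\tilde w$ has $N(\tilde w)\le N(w)$ coordinatewise and $N(\tilde w)\ne N(w)$.

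Admissibility is a system of linear inequalities in $\log w$. Given admissible $w$, minimizing $\sum_j\log N_j(\tilde w)$ subject to $N(\tilde w)\le N(w)$ is a bounded linear program, and its solution is efficient.

**Remark 2.3.** If $w_p=\sqrt{\Gamma_{pp}}$ is admissible, then it is efficient. For consensus with $\mu$-strongly convex, $L$-smooth functions, the primal ports have $\Gamma_{pp}=1/\mu$ and the inner port has sensitivity $L$. Both budgets equal $\sqrt{L/\mu}$, as in Scaman et al. (2017).

### 2.2 Problem Classes and Algorithms

A *replica* of a formulation replaces $\Phi$ by a direct sum of finitely many copies. The private data may mix these copies. For example, a replica of (P) is (P) in higher dimension.

**Definition 2.4.** The class $\mathcal P(w,\gamma)$ consists of the regular instances of all replicas whose smoothness constants and matrix norms are at most $2\beta_j$, and whose sensitivities satisfy $\Gamma_{pq}\le\gamma w_pw_q$.

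An *algorithm* knows everything except the private data. A node accesses its own data through function values, gradients, and products with its matrices, its frames and their transposes. All other computation is free, and randomness is allowed. In one round, neighbors exchange arbitrary messages. The numbers of calls and rounds must be bounded independently of the dimension.

Put $\|z\|_w^2=\sum_p\|z_p\|^2/w_p^2$. An algorithm *solves* a class to accuracy $\varepsilon$ if, on each instance, with probability at least $1/2$ it returns a primal vector $\hat x$ with

$$\|\hat x-x^*\|_w\le\varepsilon\|z^*\|_w .$$

In the *scaled variables* $z_p/w_p$, all weights equal 1. The bound $\beta_j$ becomes $N_j^2$ for a gradient oracle and $N_j$ otherwise.

## 3 Sliding with Independent Rates

In scaled variables, write the optimality condition as

$$0\in\mathcal T(z)=(\partial_x\mathcal L,-\partial_\lambda\mathcal L)=\mathcal H(z)+\sum_j\mathcal T_j(z).$$

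The maximal monotone operator $\mathcal H$ comes from $\Phi$, its domain and $h$. The map $\mathcal T_j$ acts on the ports of oracle $j$. It equals $\nabla\ell_j$ for a gradient oracle and is linear and skew otherwise.

**Algorithm 1 (one pass).** The inputs are $z^0$ and $\eta>0$. Each oracle keeps its own partition of $[0,1]$ and its own state $s_m$, where $s_0$ is its part of $z^0$.

1. A gradient oracle uses the points $t_m=(m/M_j)^2$ with $M_j=\lceil\sqrt{8/\eta}\,N_j\rceil$. A skew oracle uses $t_m=m/M_j$ with $M_j=\lceil2N_j/\eta\rceil$. Let $\alpha_m=t_m-t_{m-1}$.
2. During $[t_{m-1},t_m)$, oracle $j$ is represented by the model
$$g_j^m(v)=\mathcal T_j(y_m)+\frac{\eta}{\alpha_m}(v-s_{m-1}).$$
Here $y_m=(\sum_{l<m}\alpha_lv_l+\alpha_ms_{m-1})/t_m$ for a gradient oracle, and $y_m=s_{m-1}$ for a skew oracle.
3. At time $t$, let $z(t)$ solve $0\in\mathcal H(z)+\eta(z-z^0)+\sum_jg_j(z)$ with the current models.
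4. At time $t_m$, the oracle takes the mean $v_m$ of its part of $z(t)$ over $[t_{m-1},t_m)$. A gradient oracle sets $s_m=v_m$. A skew oracle sets $s_m=v_m-(\alpha_m/\eta)\mathcal T_j(v_m-s_{m-1})$.
5. Return $\bar z=\int_0^1z(t)\,dt$.

The path $z(t)$ is piecewise constant, so a pass is a finite computation. Step 3 makes no oracle calls.

**Theorem 3.1 (Appendix A).** *Let all $N_j\ge1$, and let the private data obey the bounds $2\beta_j$. Suppose that the solution set $Z^*$ is nonempty and that, in scaled variables, for some $K\ge1$,*

$$\operatorname{dist}(z,Z^*)\le K\|r\|\quad\text{whenever }r\in\mathcal T(z). \tag{1}$$

*Restarting Algorithm 1 reduces the distance to $Z^*$ by a factor $\varepsilon\in(0,1)$ with $O(KN_j\log(2/\varepsilon))$ calls to oracle $j$ per node and*

$$O\Big(K\sqrt{\kappa_W}\sum_{j\ \mathrm{network}}N_j\log(2/\varepsilon)\Big)$$

*rounds. The hidden constants are absolute.*

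This theorem allows redundant constraints and nonunique solutions.

## 4 Optimality for Every Formulation

**Theorem 4.1 (new, Appendix B).** *Fix a formulation, bounds $\beta_j>0$ and a graph $\mathcal G$. Let $\mathcal S$ be any nonempty family of regular instances with $C^2$ functions, identity frames and a finite sensitivity matrix. Let $w$ be efficient for $\mathcal S$, so that $\mathcal S\subset\mathcal P(w,1)$, and put $N_j=N_j(w)$.*

1. ***Upper bounds.*** *For every $\gamma\ge1$, Theorem 3.1 applies to all of $\mathcal P(w,\gamma)$ with $K=2k\gamma$.*
2. ***Communication.*** *There is a constant $C$, depending only on $k$, with the following property. If a network oracle has $N_j\ge C$ and $\varepsilon\le1/C$, then every algorithm solving $\mathcal P(w,C)$ to accuracy $\varepsilon$ needs at least $C^{-1}D_{\mathcal G}N_j\log(1/\varepsilon)$ rounds.*
3. ***Local oracles.*** *There is a constant $C$, depending only on $k$ and $n$, with the following property. If a gradient or matrix oracle has $N_j\ge C$ and $\varepsilon\le1/C$, then every algorithm solving $\mathcal P(w,C)$ to accuracy $\varepsilon$ needs at least $C^{-1}N_j\log(1/\varepsilon)$ calls to it. This holds even if communication and all other oracles are free.*

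A rewriting that is implemented through the oracles, followed by any solver, is an algorithm in the sense of Section 2.2. So the theorem answers the reformulation question: either a rescaling improves the budgets, or no rewriting improves any of them on this class beyond constant factors. For communication, the two bounds match whenever $D_{\mathcal G}=\Omega(\sqrt{\kappa_W})$, uniformly in $n$.

**Remark 4.2 (scope).** The family $\mathcal S$ may be a single instance. The lower bounds concern the surrounding class $\mathcal P(w,C)$. Additional promises, such as similar Hessians or cancellation in a product of matrices, can make a subclass easier. Our constants grow superexponentially with $k$ in general and polynomially in the situation of Remark 2.3. The constant in part 3 is polynomial in $n$. The case $n=1$ covers centralized problems.

## 5 Application to Mixed Affine Constraints

Let each $f_i$ be $\mu$-strongly convex and $L$-smooth, and put $\kappa_f=L/\mu$. We minimize $\sum_if_i(x_i)$ under a fixed number $J$ of constraint families. The vector $x_i$ now includes the local copy of any shared variable. Logarithmic factors are omitted.

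### 5.1 Independent Constraints

**Corollary 5.1 (Appendix C).** *Let each constraint map $\bar B_j$ be either block diagonal with norm at most $\beta_j$, or the consensus map $\Pi^\perp$ onto its range, with $\beta_j=1$. Suppose that the stacked map is onto and has a nonzero kernel. Let $P_j$ project onto $\bigcap_{l\ne j}\ker\bar B_l$. For the family of all such $C^2$ objectives, there are efficient weights with*

$$N_{\nabla f}=\sqrt{\kappa_f},\qquad N_j=\sqrt{\kappa_f}\,\frac{\beta_j}{\sigma_{\min+}(\bar B_jP_j)}.$$

Theorem 4.1 therefore gives both bounds at every such constraint system.

Consider the shared variable constraints $\widetilde C_i\tilde x=\tilde c_i$ with jointly independent rows. Let $\widetilde P_i$ project onto the row space of $\widetilde C_i$, and let $\hat\kappa=\max_i\|\widetilde C_i\|^2/\lambda_{\min+}(\frac1n\sum_i\widetilde C_i^\top\widetilde C_i)$. The corollary gives $\sqrt{\kappa_f\hat\kappa}$ products together with

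$$\sqrt{\kappa_f\kappa_W\big/\lambda_{\min+}\big(\tfrac1n\textstyle\sum_i\widetilde P_i\big)}\quad\text{rounds}.$$

This never exceeds the $\sqrt{\kappa_f\kappa_W\hat\kappa}$ rounds of Yarmoshik et al. (2026), and the ratio is unbounded already for two nodes with orthogonal row spaces. Preconditioning each $\widetilde C_i$ separately also reaches this number of rounds, but can increase the number of products.

### 5.2 Arbitrary Mixed Constraints

Put $\bar B_j=\mathbf B_j$ for a local family and $\bar B_j=\Pi\mathbf B_j$ for a coupled family. For consensus on the subvector selected by $\mathbf E$, put $\bar B_j=\Pi^\perp\mathbf E$. The constraints must be consistent but may be redundant.

**Corollary 5.2 (Appendix C).** *Suppose that $0<\sigma_j\le\beta_j$ and, for all $x$,*

$$\operatorname{dist}^2\Big(x,\bigcap_j\ker\bar B_j\Big)\le\sum_j\|\bar B_jx\|^2/\sigma_j^2. \tag{2}$$

*Then one algorithm uses $O(\sqrt{\kappa_f})$ gradients, $O(\sqrt{\kappa_f}\,\beta_j/\sigma_j)$ products with each $\mathbf B_j$, and $O(\sqrt{\kappa_f\kappa_W}\sum_{j\ \mathrm{nonlocal}}\beta_j/\sigma_j)$ rounds.*

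For (P), one can reach the common kernel by projecting onto $\ker\mathbf C$ and then correcting the coupled constraint inside that kernel. Likewise, one can average the shared variable and then correct its constraints. The resulting $\sigma_j$ give the upper bounds in Table 1 of Yarmoshik et al. (2026).

## 6 Conclusion

For classes defined by conditioning, finding the complexity of a new formulation reduces to estimating its sensitivity matrix and solving a small linear program. The algorithm and the hard instances then follow from general theorems.

Natural next steps are lower bounds with better constants, and extensions to inequality constraints and to families that contain no regular instances.

## A Proof of the Upper Bound (Theorem 3.1)

### A.1 One oracle

For any vector $u$ on the ports of oracle $j$, with $\bar v=\sum_m\alpha_mv_m$, we claim that

$$\sum_m\alpha_m\langle g_j^m(v_m),v_m-u\rangle\ge\langle\mathcal T_j(u),\bar v-u\rangle-\frac\eta2\|s_0-u\|^2. \tag{3}$$

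Both cases use the identity

$$2\langle s_m-s_{m-1},v_m-u\rangle=\|s_m-u\|^2-\|s_{m-1}-u\|^2+\|s_{m-1}-v_m\|^2-\|s_m-v_m\|^2. \tag{4}$$

For a skew oracle, $g_j^m(v_m)=\mathcal T_jv_m+(\eta/\alpha_m)(s_m-s_{m-1})$. Since $\alpha_m\|\mathcal T_j\|\le\eta$, we have $\|s_m-v_m\|\le\|s_{m-1}-v_m\|$. Skewness gives $\langle\mathcal T_jv_m,v_m-u\rangle=\langle\mathcal T_ju,v_m-u\rangle$. Summing (4) proves (3).

For a gradient oracle, let $\bar v_m=\sum_{l\le m}\alpha_lv_l/t_m$. Then $\bar v_m-y_m=(\alpha_m/t_m)(v_m-s_{m-1})$, and $2N_j^2\alpha_m^2/t_m\le\eta$. Smoothness and convexity at $y_m$ give

$$t_m\ell_j(\bar v_m)\le t_{m-1}\ell_j(\bar v_{m-1})+\alpha_m\ell_j(u)+\alpha_m\langle\nabla\ell_j(y_m),v_m-u\rangle+\frac\eta2\|v_m-s_{m-1}\|^2.$$

Sum this and use (4) with $s_m=v_m$. The left side of (3) is then at least $\ell_j(\bar v)-\ell_j(u)-\frac\eta2\|s_0-u\|^2$. Convexity gives (3).

### A.2 One pass

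Let $r=r_H+\sum_j\mathcal T_j(u)$ with $r_H\in\mathcal H(u)$. Monotonicity of $\mathcal H$ gives

$$\Big\langle r_H+\eta(z(t)-z^0)+\sum_jg_j(z(t)),\,z(t)-u\Big\rangle\le0 .$$

Integrate over $t$. Each function $v\mapsto\langle g_j^m(v),v-u\rangle$ is convex, so Jensen's inequality applies on each interval of oracle $j$. Using (3) and $2\langle z-z^0,z-u\rangle\ge\|z-z^0\|^2-\|u-z^0\|^2$, we obtain

$$\langle r,\bar z-u\rangle+\frac\eta2\|\bar z-z^0\|^2\le\eta\|u-z^0\|^2. \tag{5}$$

Set $\eta=1/(49K)$ and $d_0=\operatorname{dist}(z^0,Z^*)$. Taking for $u$ the nearest solution gives $\|\bar z-z^0\|\le\sqrt2d_0$.

Next take $u=(I+K\mathcal T)^{-1}\bar z$ and $r=(\bar z-u)/K$, and let $e=\|\bar z-u\|$. By (5), $7e\le e+\sqrt2d_0$. By (1),

$$\operatorname{dist}(\bar z,Z^*)\le2e\le\sqrt2d_0/3<d_0/2.$$

Each pass thus halves the distance and makes $O(KN_j)$ calls to oracle $j$.

### A.3 Communication

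Chebyshev acceleration (Scaman et al., 2017) gives a polynomial $W'$ in the gossip matrix, of degree $O(\sqrt{\kappa_W})$, that vanishes on consensus vectors and has spectrum in $[1/2,1]$ on their complement.

Before running the algorithm, substitute $z_{p'}=W'\xi$ at every inner port. This changes distances by at most a factor 2 and multiplies $K$ by at most 4. It does not increase $\|\mathcal T_j\|$. An evaluation of a network map $\mathcal T_j$ now takes $O(\sqrt{\kappa_W})$ rounds. At an inner port, step 3 forms a linear combination of vectors whose parts already sum to zero. Hence step 3 is local. ∎

## B Proof of the Complexity Bounds (Theorem 4.1)

Work in scaled variables. There are at most $2k$ ports, so $\Gamma_{pq}\le\gamma$ implies (1) with $K=2k\gamma$. This proves part 1.

For the lower bounds, fix $j$ and write $N=N_j$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $k$, and in part 3 also on $n$. We assume that $N$ exceeds a sufficiently large such constant.

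We first construct an instance that is highly sensitive at oracle $j$ itself. We then place a long chain in the sensitive directions, which turns out to preserve all other sensitivities. Finally, we show that the chain can only be followed one link at a time.

### B.1 Quadratic instances

Call an instance *quadratic* if $\mathcal L$ is a quadratic form. If it is regular, then $z(r)=Gr$. Here $G$ is the inverse of the Hessian of $\mathcal L$ on its domain, extended by zero on the orthogonal complement. In particular, $G$ is symmetric.

The primal diagonal block of $G$ is positive semidefinite. Indeed, write the Hessian as $\begin{pmatrix}H&B^\top\\B&-H'\end{pmatrix}$ with $H,H'\succeq0$. If it maps $(x,\lambda)$ to $(r,0)$, then $\langle r,x\rangle=x^\top Hx+\lambda^\top H'\lambda\ge0$. Similarly, the dual diagonal block is negative semidefinite.

For an instance of $\mathcal S$, the gradient of $\mathcal L$ on its domain is a $C^1$ map with a Lipschitz inverse. Its derivative is therefore invertible everywhere. So the derivative of $z(r)$ is the matrix $G$ of the quadratic instance obtained by freezing the Hessians at $z(r)$.

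It follows that $\Gamma_{pq}=\sup\|G_{pq}\|$ over these quadratic instances. In particular, $\Gamma$ is symmetric and each of them has $\|G\|\le2k$. Direct sums and relabelings of the nodes preserve these bounds.

### B.2 A tight cycle

Call a pair of ports $(a,b)$ *tight* if $\Gamma_{ab}=1$. Draw an arc $a\to b'$ for each tight ordered pair.

**Lemma B.1.** *Each port $p$ of oracle $j$ lies on a directed cycle.*

*Proof.* Let $U^+$ be the set of ports reachable from $p$ in at least one step, and suppose that $p\notin U^+$. Put $U=U^+\cup\{p\}$ and

$$\delta_a=\mathbf 1[a'\in U^+]-\mathbf 1[a\in U].$$

For a tight pair, $a\in U$ implies $b'\in U^+$, and $b\in U$ implies $a'\in U^+$. Thus $\delta_a+\delta_b\ge0$. Also, $\delta_a+\delta_{a'}=-\mathbf 1[a=p]-\mathbf 1[a'=p]$.

For small $t>0$, the weights $e^{t\delta_a}$ therefore satisfy all the sensitivity constraints. They decrease $N_j>1$ and leave the other budgets unchanged. This contradicts efficiency. ∎

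### B.3 Example instance

Call a unit vector *flat* if its part at every node has norm $n^{-1/2}$.

**Lemma B.2.** *Let $p$ be a port of oracle $j$. There is a regular quadratic instance of a replica, with $\|G\|\le C$, and there are flat vectors $a$ at port $p$ and $b$ at port $p'$, supported on disjoint sets of copies of $\Phi$, such that*

$$|\langle a,Gb\rangle|\ge c.$$

*The scaled data of this instance differ in norm by at most $1/16$ from a direct sum of relabeled instances from Section B.1.*

*Proof.* Take a cycle $p=p_0\to p_1\to\dots\to p_{l+1}=p$. Traversing it twice if necessary, we have $1\le l\le4k$. Put $q_m=p_{m+1}'$, so that $(p_m,q_m)$ is tight and $q_l=p'$.

For each $m$, choose a quadratic instance and unit singular vectors with

$$G^m_{p_mq_m}b^m=\sigma_ma^m,\qquad\sigma_m\ge1/2.$$

Replace this instance by the direct sum of its $n$ cyclic relabelings. Replace $a^m,b^m$ by the normalized concatenations of their relabelings. The displayed relation persists, and both vectors become flat.

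Let $G_0$ belong to the direct sum of these $l+1$ instances. Define

$$[b,a]=\operatorname{diag}(n\,b_ia_i^\top)_{i=1}^n .$$

For flat vectors, this matrix has norm 1 and $[b,a]a=b$.

For each $m<l$, the ports $q_m$ and $p_{m+1}$ belong to one oracle. If it is a matrix or network oracle, add $\eta\langle z_{q_m},[b^m,a^{m+1}]z_{p_{m+1}}\rangle$ to $\mathcal L$. If it is a gradient oracle, add the convex term $\frac\eta2\langle z_{q_m},[v,v]z_{q_m}\rangle$ with $v=b^m+a^{m+1}$. All these terms modify private data node by node.

Let $\eta\Delta$ be the Hessian of the added terms, so that $\|\Delta\|\le2l$. For small $\eta$ the new instance is regular, with

$$G=\sum_{s\ge0}(-\eta)^sG_0(\Delta G_0)^s .$$

With respect to the $l+1$ summands, $G_0$ is block diagonal. The matrix $\Delta$ is block tridiagonal, with block $(m,m+1)$ equal to $[b^m,a^{m+1}]$. Terms with $s<l$ do not connect the first and last summands, and the term $s=l$ connects them in exactly one way. Hence

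$$\langle a^0,Gb^l\rangle=(-\eta)^l\Big(\prod_m\sigma_m+O_k(\eta)\Big).$$

Choose $\eta$ small in terms of $k$, and take $a=a^0$, $b=b^l$. ∎

We now choose a vector $v$ at the primal port of oracle $j$ and a vector $u$ at its mate, with

$$\|u\|,\|v\|\le2,\qquad\langle v,Gu\rangle\ge c. \tag{6}$$

In the matrix and network cases, the sign is fixed by negating one vector.

**Gradient or matrix oracle.** Splitting $a$ and $b$ over nodes gives unit vectors $a'$ at a node $i$ and $b'$ at a node $m$ with $|\langle a',Gb'\rangle|\ge c/n$.

For a gradient oracle, $G_{pp}\succeq0$, so one of these two vectors serves as $u=v$.

For a matrix oracle, add a second copy of the instance with nodes $i$ and $m$ exchanged, and let $a'',b''$ be its vectors. Add the term $\eta\langle b',z\rangle\langle a'',z\rangle$, which changes only the matrix at node $m$. The same expansion gives

$$\langle a',G_{\rm new}b''\rangle=-\eta\langle a',Gb'\rangle^2+O_k(\eta^2).$$

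For small $\eta\le1/16$ this yields (6). In both cases $u$ and $v$ are unit vectors supported at one common node.

**Network oracle.** Apply Lemma B.2 with $p$ the outer port. The network term is $N\langle z_{p'},\mathbf Oz_p\rangle$, where $\|\mathbf O-I\|\le1/(16N)$.

For $z=Gb$, stationarity in the inner port gives $N\Pi^\perp\mathbf Oz_p=b$. Therefore $\|z_p-\Pi\mathbf Oz_p\|\le C/N$, and for large $N$ we have $|\langle\mathbf O^\top\Pi a,Gb\rangle|\ge c/2$.

Let $b^A$ be $b$ with its parts outside a node set $A$ set to zero. The average of $b^A$ over all sets of size $\lceil n/3\rceil$ is $(\lceil n/3\rceil/n)b$. For some such $A$, the vectors

$$\mathbf O^\top\Pi a\quad\text{and}\quad\Pi^\perp b^A \tag{7}$$

therefore satisfy (6), with $v$ the primal one. The constants here do not depend on $n$.

### B.4 Example chain

Fix integers $t,d\ge1$. Form layers $s=0,\dots,2t+1$, each a direct sum of $d$ copies of the instance in (6). The nodes may be relabeled differently in different layers.

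Let $y_s,\nu_s\in\mathbb R^d$ list the inner products of $z$ with the copies of $v$ and $u$ in layer $s$. Write $\zeta=V^\top z=(y,\nu)$, or $\zeta=y$ for a gradient oracle. Then $\|V\|\le2$.

Take orthogonal $d\times d$ matrices $Q_1,\dots,Q_{2t+1}$ and a unit vector $e_0$. Put $e_s=Q_se_{s-1}$, $\theta=N/8$ and

$$(\Theta y)_0=y_0,\qquad(\Theta y)_s=y_s-Q_sy_{s-1}.$$

Then $\|\Theta\|\le2$ and $\langle y,\Theta y\rangle\ge0$. Add to the Lagrangian the term

$$
\begin{cases}
\frac{\theta^2}2\sum_{s\ge1}\|(\Theta y)_s\|^2-\langle e_0,y_0\rangle&\text{for a gradient oracle},\\[2pt]
\theta\langle\nu,\Theta y\rangle-\langle e_0,\nu_0\rangle&\text{otherwise}.
\end{cases} \tag{8}
$$

**Lemma B.3.** *The resulting saddle problem is regular, with all sensitivities at most $C$. Its solution has $y_s^*=\phi_se_s$, where the scalars $\phi_s$ do not depend on the $Q_s$, and*

$$\sum_{s>t}\phi_s^2\ge c\,e^{-Ct/N}\|z^*\|^2. \tag{9}$$

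*Proof.* **Conditioning.** Let $G$ belong to the direct sum before (8) is added. Let $g=V^\top GV$, and let $\Delta$ be the Hessian of (8) in $\zeta$.

For a gradient oracle, $g^{-1}=\alpha I$ with $c\le\alpha\le C$, and $\Delta\succeq0$. Otherwise, (6) and the sign properties of $G$ give

$$
g^{-1}=\begin{pmatrix}\alpha I&\tau I\\\tau I&-\delta I\end{pmatrix},\qquad
g^{-1}+\Delta=\begin{pmatrix}\alpha I&Y^\top\\Y&-\delta I\end{pmatrix},\qquad Y=\tau I+\theta\Theta,
$$

where $0\le\alpha,\delta\le C$ and $c\le\tau\le C$. Every singular value $\sigma$ of $Y$ is at least $\tau$. In singular vector bases, $(g^{-1}+\Delta)^{-1}$ splits into blocks

$$\frac1{\alpha\delta+\sigma^2}\begin{pmatrix}\delta&\sigma\\\sigma&-\alpha\end{pmatrix}.$$

In both cases, $\|g^{-1}\|\le C$ and $\|(g^{-1}+\Delta)^{-1}\|\le C$, however large $\theta$ is.

If the total linear term is $-\langle r,z\rangle$, stationarity reads $z=G(r-V\Delta\zeta)$. Applying $V^\top$ and then eliminating $\Delta\zeta$ gives

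$$\zeta=(g^{-1}+\Delta)^{-1}g^{-1}V^\top Gr,\qquad z=Gr-GVg^{-1}(V^\top Gr-\zeta).$$

So $\|z\|\le C\|r\|$. The square stationarity system is therefore nonsingular, which proves regularity and the sensitivity bound.

In (8) we have $r=V\rho$, where $\rho$ equals $e_0$ in one block of layer 0 and vanishes elsewhere. Then $(g^{-1}+\Delta)\zeta^*=\rho$ and $z^*=GVg^{-1}\zeta^*$. Thus $\|z^*\|\le C\|\zeta^*\|$.

**Slow decay.** Rotating layer $s$ by $Q_s\cdots Q_1$ removes all the $Q_s$ from the equation for $\zeta^*$. Hence $y^*_s=\phi_se_s$ and $\nu^*_s=\psi_se_s$, with scalars independent of the $Q_s$.

For a gradient oracle, $\phi_s$ is proportional to $\cosh(\omega(2t+\frac32-s))$, where $2\theta^2(\cosh\omega-1)=\alpha$. Thus $\omega\le C/N$ and $|\phi_s|\ge e^{-\omega}|\phi_{s-1}|$. Comparing layer $s+t+1$ with layer $s$ for $0\le s\le t$ proves (9).

Otherwise, for $s\ge1$,

$$\theta(\phi_s-\phi_{s-1})=\delta\psi_s-\tau\phi_s,\qquad\theta(\psi_s-\psi_{s-1})=\alpha\phi_{s-1}+\tau\psi_{s-1}.$$

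For large $N$ this implies $\|\zeta^*_s\|\ge e^{-C/N}\|\zeta^*_{s-1}\|$. The same comparison gives $\|\zeta^*_{>t}\|\ge ce^{-Ct/N}\|\zeta^*\|$.

Finally, $Y^\top\nu^*=-\alpha y^*$, and $Y^\top$ is block upper triangular. Its principal block on the layers $s>t$ has symmetric part at least $\tau I$. Therefore $\|\nu^*_{>t}\|\le(\alpha/\tau)\|y^*_{>t}\|$, and (9) follows. ∎

### B.5 Placing the chain on the nodes

For a gradient or matrix oracle, the quadratic part of (8) changes the data of one node. It adds at most $N^2/16$ to the smoothness constant, or $N/4$ to the matrix norm. The earlier changes total at most $1/8$, and all budgets are at least 1. So the instance lies in $\mathcal P(w,C)$, and only oracle $j$ depends on the $Q_s$.

For a network oracle, we must realize (8) by local frames. Choose sets $\mathcal V_1,\mathcal V_2$ of size $\lceil n/3\rceil$ at distance $D_{\mathcal G}$. Put $\Xi=\theta\Theta$ if the inner port is dual, and $\Xi=\theta\Theta^\top$ if it is primal.

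Each block row of $\Xi$ involves at most one matrix $Q_m$. Relabel the corresponding layer so that $A=\mathcal V_1$ if $m$ is odd, and $A=\mathcal V_2$ otherwise.

Let the columns of $U$ and $U'$ be the copies of $\Pi a$ and $b^A$ from (7). Let $U_i,U_i'$ be their rows at node $i$. Then $U_i=U_1$ for all $i$, and flatness gives $\|U_i\|,\|U'_i\|\le n^{-1/2}$. Also $U_1^\top U'_i=0$, because $a$ and $b$ occupy disjoint copies of $\Phi$. Define

$$R_i=\frac nN\,U_i'\,\Xi\,U_1^\top .$$

These matrices satisfy

$$\|\mathbf R\|\le\tfrac14,\qquad N\mathbf R\Pi=U'\Xi U^\top,\qquad\mathbf R\Pi^\perp\mathbf R=0,\qquad\mathbf R\Pi^\perp U'=0.$$

In the problem of Lemma B.3, the coupling from the outer to the inner port is $N(\Pi^\perp+\Pi^\perp\mathbf R\Pi)\mathbf O$. Use instead the frames $(I+R_i)O_i$, which are within $1/2$ of the identity. Their coupling is

$$N\Pi^\perp(I+\mathbf R)\mathbf O=E\cdot N(\Pi^\perp+\Pi^\perp\mathbf R\Pi)\mathbf O,\qquad E=I+\Pi^\perp\mathbf R,$$

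where $E$ acts on the inner port. Extend $E$ by the identity on the other ports. Then $\|E^{\pm1}\|\le5/4$ and $EV=V$.

The inner port occurs in no other quadratic term, so the two problems differ only by the substitution $z\mapsto E^\top z$. This substitution preserves $\zeta$ and the linear term. Lemma B.3 therefore holds for the instance with the new frames, which lies in $\mathcal P(w,C)$.

The odd-indexed $Q_s$ occur only at nodes of $\mathcal V_1$, and the even-indexed ones only at nodes of $\mathcal V_2$.

**Remark B.4.** In (P), each outer variable meets the other variables only through private data. Taking the framed outer variable as the new local variable absorbs the frame into $f_i,\widetilde C_i$ or $A_i$. This changes norms and sensitivities by bounded factors. The linear term stays independent of the $Q_s$, because $U^\top\mathbf R=0$. So the hard instances for (P) can be written with identity frames.

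### B.6 Bounding accuracy

Draw the $Q_s$ independently from Haar measure. Consider a procedure that works in *phases*. In phase $m$ it adaptively multiplies by matrices $Q_s,Q_s^\top$ with $s\equiv m\pmod2$. In total it uses each matrix at most $M$ times, where $1\le M<d$. Fix its random seed. The next lemma is a continuous form of the pointer-chasing argument from communication complexity.

**Lemma B.5.** *If a subspace $X$ of dimension at most $M$ is determined by the first $s-1$ phases, then $\mathbb E\|P_Xe_s\|^2\le sM/(d-M)$, where $P_X$ is the orthogonal projector.*

*Proof.* Condition on those phases and on $Q_1,\dots,Q_{s-1}$. Let $X'$ be spanned by the vectors submitted to $Q_s$ and the vectors returned by $Q_s^\top$. Then $\dim X'\le M$. Since $Q_s$ is not used in phase $s-1$, the subspace $X'$ is determined by the first $s-2$ phases. For $s=1$ it is zero.

The answers fix $Q_s$ on $X'$. By Haar invariance, applied after each query, $Q_s$ is conditionally a uniformly random isometry from $X'^\perp$ onto $(Q_sX')^\perp$. Thus $e_s=Q_sP_{X'}e_{s-1}+\chi$, where $\chi$ is uniform on a centered sphere of radius at most 1 in a subspace of dimension at least $d-M$. Consequently,

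$$\mathbb E\|P_Xe_s\|^2\le\mathbb E\|P_{X'}e_{s-1}\|^2+\frac M{d-M}.$$

Induction on $s$ finishes the proof. ∎

An algorithm making $T$ calls to a gradient or matrix oracle $j$ can be simulated in $t=2T+2$ phases, using two phases per call.

For an algorithm with $T$ rounds, divide its $T+1$ stages of local computation into windows of $D_{\mathcal G}$ stages. Within one window, answers obtained in $\mathcal V_1$ cannot affect queries in $\mathcal V_2$, and conversely. So two phases simulate a window, and $t=2\lceil(T+1)/D_{\mathcal G}\rceil\le2T/D_{\mathcal G}+2$ phases suffice.

In either case, use this $t$ in Section B.4. The bound $M$ does not depend on the dimension, so we can choose $d$ with $(2t+1)M/(d-M)\le1/8$.

The matrix $V$ does not depend on the $Q_s$. Hence the vectors $\hat y_s$ computed from the output $\hat x$ are determined by the $t$ phases. Let $X_s=\operatorname{span}\hat y_s$. For $s>t$, Lemma B.5 gives $\mathbb E\|P_{X_s}e_s\|^2\le1/8$. By Markov's inequality and (9), with probability at least $3/4$,

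$$
4\|\hat x-x^*\|^2\ge\sum_{s>t}\phi_s^2\big(1-\|P_{X_s}e_s\|^2\big)\ge\frac12\sum_{s>t}\phi_s^2\ge c\,e^{-Ct/N}\|z^*\|^2 .
$$

The algorithm succeeds with probability at least $1/2$, and $z^*\ne0$. Therefore $ce^{-Ct/N}\le4\varepsilon^2$. For sufficiently small $\varepsilon$, this gives $t\ge cN\log(1/\varepsilon)$. Since $N$ is large, the two bounds on $t$ prove parts 2 and 3. ∎

## C Missing Proofs from Section 5

### C.1 Proof of Corollary 5.1

Let $B$ be the stacked map. By Section B.1, it suffices to consider Hessians $\mu I\preceq H\preceq LI$. All primal ports carry $x$, and $\|G_{xx}\|\le1/\mu$, with equality at $H=\mu I$. Also,

$$-G_{\lambda\lambda}=(BH^{-1}B^\top)^{-1}\preceq L(BB^\top)^{-1},$$

with equality at $H=LI$. By the Schur complement formula, the $j$th diagonal block of $(BB^\top)^{-1}$ is $(\bar B_jP_j\bar B_j^\top)^{-1}$. Hence $\Gamma_{\lambda_j\lambda_j}=L/\sigma^2_{\min+}(\bar B_jP_j)$.

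The vector $x=G_{x\lambda}r$ satisfies $\mu\|x\|^2\le x^\top Hx=-r^\top G_{\lambda\lambda}r$. Together with semidefiniteness, this gives $\Gamma_{pq}^2\le\Gamma_{pp}\Gamma_{qq}$ for all ports. Remark 2.3 now applies.

For the shared variable example, let $\mathbf P=\operatorname{diag}(\widetilde P_i)\ne0$. By independence of the rows,

$$\sigma^2_{\min+}\big(\Pi^\perp(I-\mathbf P)\big)=1-\|\mathbf P\Pi^\perp\|^2=\lambda_{\min+}(\mathbf P\Pi\mathbf P)=\lambda_{\min+}\Big(\frac1n\sum_i\widetilde P_i\Big).$$

Also $\sigma^2_{\min+}(\widetilde{\mathbf C}\Pi)=\lambda_{\min+}(\frac1n\sum_i\widetilde C_i^\top\widetilde C_i)$. The comparison with $\hat\kappa$ follows from $\widetilde C_i^\top\widetilde C_i\preceq\|\widetilde C_i\|^2\widetilde P_i$. ∎

### C.2 Proof of Corollary 5.2

Use squared weight $1/\mu$ for ports carrying $x$ or a subvector of it. Use $L/\sigma_j^2$ for the multiplier $\lambda_j$ of family $j$, and $\beta_j^2/\mu$ for the slack $\xi_j$ of a coupled family. These weights give the stated budgets, so it remains to verify (1). Write $\lesssim$ for inequalities up to factors depending on $J$.

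Let $F=\sum_if_i$, and let $B$ stack the maps $\bar B_j/\sigma_j$. By (2), $\sigma_{\min+}(B)\ge1$. Suppose that $z$ has a scaled residual of norm $\varrho$.

For a coupled family, the residual in $\xi_j$ gives $\|\Pi^\perp\lambda_j\|\le\sqrt\mu\,\varrho/\beta_j$. Replacing $\lambda_j$ by $\Pi\lambda_j$ therefore moves $z$ by $\lesssim\varrho$ in the weighted norm. After this replacement, $\bar\lambda=(\sigma_j\lambda_j)_j$ satisfies

$$\|\nabla F(x)+B^\top\bar\lambda\|\lesssim\sqrt\mu\,\varrho,\qquad\|B(x-x^*)\|\lesssim\varrho/\sqrt L .$$

Put $e=x-x^*$ and $g=\nabla F(x)-\nabla F(x^*)$. Splitting $e$ along $\ker B$ and its orthogonal complement gives

$$\max\{\mu\|e\|^2,\|g\|^2/L\}\le\langle g,e\rangle\lesssim\varrho\big(\sqrt\mu\|e\|+\|g\|/\sqrt L\big).$$

Thus $\sqrt\mu\|e\|\lesssim\varrho$ and $\|g\|\lesssim\sqrt L\varrho$.

The distance from $\bar\lambda$ to the optimal multipliers is at most $\|\nabla F(x^*)+B^\top\bar\lambda\|\lesssim\sqrt L\varrho$. Finally,

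$$\|\xi_j-\xi_j^*\|\lesssim\beta_j\|e\|+\sigma_j\varrho/\sqrt L\lesssim\beta_j\varrho/\sqrt\mu .$$

So (1) holds with $K\lesssim1$, and Theorem 3.1 applies. ∎
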